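# Tight Lower Bounds for Reducing Nonseparable Convex Programs with Tree Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many box-constrained subproblems are needed to solve exactly a differentiable, strictly convex program with tree constraints and $n$ bounded variables. The objective is a black box whose values and gradients are free. A subproblem keeps the whole objective and may impose any bounds and linear equations. On every tree, the worst-case number is $n$ for deterministic procedures and $(n+1)/2$ in expectation for randomized procedures. If a subproblem may also carry $k<n$ linear inequalities, the deterministic number is $n-k$.

The lower bounds hold for objectives that are separable apart from an arbitrarily weak quadratic cost on each arc. They persist if the entire program can be solved free of charge with one variable fixed. In this model, with $k=0$, Tang's reduction procedure is therefore an optimal deterministic procedure for strictly convex lot sizing.

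## 1. Introduction

Let $T$ be a tree with node set $N$ and arc set $E$, where $n=|N|\ge2$ and every arc $(j,i)$ points toward the root. Tang (1988) studied the program

$$\text{(P)}\qquad \text{Min}\quad f(x)$$

$$(1)\qquad \text{st}\quad x_i\le x_j\quad\text{for each }(j,i)\in E,$$

$$(2)\qquad l_i\le x_i\le u_i\quad\text{for each }i\in N,$$

where $f$ is differentiable and strictly convex on $\mathbb R^n$. We assume that the bounds are finite and that (P) is feasible. Let (S) be the subproblem obtained by omitting (1). Tang's procedure solves (S), merges the two variables of a selected violated constraint, and repeats. It stops after at most $n$ subproblems.

We ask whether any procedure can use fewer. We allow a procedure to solve any feasible subproblem of the form

$$(\mathrm S_k)\qquad \text{Min}\quad f(x)+\tfrac12x\cdot Gx+c\cdot x\qquad \text{st}\quad l'\le x\le u',\quad Bx=\beta,\quad Cx\le\gamma .$$

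Here $G$ is symmetric positive semidefinite, the bounds may be infinite, and $C$ has at most $k$ rows, where $0\le k\le n-1$. All these data may be chosen adaptively. The case $k=0$ contains Tang's subproblems, as well as Lagrangian and proximal subproblems. For $k>0$, a subproblem may retain any $k$ tree constraints.

A procedure may also make *probes*, which are not counted. A probe minimizes $f+\varphi$, where $\varphi$ is any closed proper convex function whose domain fixes at least one variable at a value chosen by the procedure. Fixing every variable gives an ordinary evaluation. Solving all of (P) with a single variable fixed is also a probe.

Subproblems and probes are both referred to as *calls*. A call returns its minimizer $y$ together with $f(y)$ and $\nabla f(y)$. A deterministic procedure learns about $f$ only through calls, and it outputs a point after finitely many of them. Its other computations are unrestricted. A randomized procedure is a random choice of a deterministic one.

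For $0<\varepsilon\le1/2$, let $\mathcal F$ be the class of instances on $T$ with bounds $0\le x_i\le1$ and

$$(3)\qquad f(x)=\sum_{i\in N}h_i(x_i)+\frac\varepsilon2\sum_{(j,i)\in E}(x_j-x_i)^2,\qquad h_i\in C^2(\mathbb R),\quad |h_i''-1|\le\varepsilon .$$

Only the univariate functions $h_i$ are unknown. In the lower bounds, a call may also reveal $h_i(y_i)$, $h_i'(y_i)$ and $h_i''(y_i)$ for every $i$.

We prove the following for every $T$ and $\varepsilon$. Each value is a worst case over instances, and it is the same over $\mathcal F$ as over all instances of (P) on $T$.

**(A)** The best deterministic exact procedure uses $n-k$ subproblems.

**(B)** For $k=0$, the best randomized procedure that is always exact uses $(n+1)/2$ subproblems in expectation.

**(C)** For $k=0$, the best probability of finding the exact solution with at most $q$ subproblems is $2^{-(n-1)}\sum_{j<q}\binom{n-1}{j}$.

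For procedures that make at most $R$ probes, we also prove a lower bound at a finite accuracy $\rho$, with $\log(1/\rho)$ polynomial in $n$ and $R$ (Proposition 5).

Reduction to a finite sequence of subproblems goes back to Theil and van de Panne (1960) and Geoffrion (1967). The closest lower bounds we know concern unique sink orientations, an abstraction of such methods in which a query returns only signs. Improving on Schurr and Szabó (2004), Baligács, Disser and Mosis (2026) proved a randomized bound of $n^{\Omega(\log n)}$. They do not show that their instances come from convex programs. Weber and Widmer (2022) found a class of orientations that needs exactly $n$ deterministic queries, but $O(\log^2n)$ suffice for its members that arise from linear complementarity problems. Dadush, Végh and Zambelli (2026, Proposition 1.1) showed that the number of separation queries in deterministic exact linear optimization cannot be bounded in terms of the dimension.

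These results do not apply to exact numerical solutions of subproblems or to objectives of the form (3). To our knowledge, the lower bounds in (A)–(C) are new.

The remaining sections proceed as follows. Section 2 applies the bounds to Tang's planning models. Section 3 proves the lower bounds and gives a procedure that attains them. Section 4 contains concluding remarks.

## 2. Applications of the lower bound

Tang's correctness proof treats a point whose coordinates lie between those of two vectors as a convex combination of the two vectors. This step fails for nonseparable $f$, and the journal version (Tang 1990) treats separable objectives. We therefore check his procedure directly on the nonseparable applications.

### 2.1 Dynamic lot sizes

Let $x_i$ be the cumulative production through period $i$, and let $D$ be the total demand. Let $p_i$ be the production cost, and write the holding and backorder cost as a function $h_i$ of $x_i$. The lot-sizing problem is

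$$\text{(L)}\qquad \text{Min}\quad\sum_{i=1}^n\{p_i(x_i-x_{i-1})+h_i(x_i)\}\qquad\text{st}\quad 0=x_0\le x_1\le\dots\le x_n\le D .$$

The following is a substitution property of the kind studied by Veinott (1964) and Granot and Veinott (1985).

**Proposition 1** Let $T$ be the chain with constraints $x_1\le\dots\le x_n$ and any feasible bounds (2). Let $f$ be strictly convex and of the form in (L), with all $p_i$ and $h_i$ convex on $\mathbb R$. Let $y$ solve (S) and let $z$ solve (P). If $y_i>y_{i+1}$, then $z_i=z_{i+1}$.

**Proof:** Suppose that $z_i<z_{i+1}$, and put $w=z-y$. Then $w_{i+1}>w_i$.

If $w_{i+1}>0$, let $I$ be the longest interval of nodes starting at $i+1$ on which $w\ge w_{i+1}$, and put $v=-\mathbf 1_I$. Otherwise $w_i<0$. In that case let $I$ be the longest interval ending at $i$ on which $w\le w_i$, and put $v=\mathbf 1_I$.

For small $s>0$, the coordinates of $z+sv$ and $y-sv$ lie between those of $y$ and $z$, so both points satisfy (2). The only gap of $z$ that shrinks is the positive gap $z_{i+1}-z_i$. Hence $z+sv$ also satisfies (1).

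Consider any term of $f$ whose argument changes. By the choice of $I$, its arguments at $z$ and at $y$ each move a distance $s$ toward the other. Convexity of the terms gives $f(z+sv)+f(y-sv)\le f(z)+f(y)$. This contradicts the uniqueness of the minimizers $z$ and $y$. ||

Merging adjacent variables preserves the form of $f$. Hence Tang's procedure solves the strictly convex problem (L) with at most $n$ subproblems and no probes.

On a chain, every member of $\mathcal F$ is an instance of (L), with $D=1$, $p_1=0$, and $p_i(s)=\varepsilon s^2/2$ for $i\ge2$. By (A) with $k=0$, no deterministic procedure saves even one subproblem in the worst case.

### 2.2 Capacity planning and quality improvement

Tang's capacity model is (L) with $x_i$ read as capacity. In his quality model, $x_i\in[0,1]$ is a quality level, $p_i$ is the cost of improvement, and $h_i$ is maintenance cost minus revenue. Any $h_i$ in (3) has this form, with a sufficiently steep linear revenue and an increasing convex maintenance cost. The conclusion of Section 2.1 therefore holds for both models.

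### 2.3 Branching trees

Tang's procedure can fail when costs of this type are placed on a branching tree. Take the arcs $(2,1),(3,1),(4,3)$, the bounds $\pm20$, the vector $y=(10,-16,5,4)$, and

$$f(x)=\tfrac12\sum_i(x_i-y_i)^2+\tfrac12\sum_{(j,i)\in E}(x_j-x_i-y_j+y_i)^2 .$$

The solution of (S) is $y$. Tang's rule selects the largest node that has a violating predecessor, so it merges $x_3$ and $x_4$. However, $z=(0,0,1,2)$ is feasible and $\nabla f(z)=(-42,42,0,0)$. Thus $z$ is optimal, and $z_3<z_4$. Section 3.4 restores the bound $n$ by using gradient evaluations.

## 3. Number of subproblems for problem (P)

We modify $f$ repeatedly in ever smaller neighborhoods of its solution, in the manner of the resisting oracles of Nemirovski and Yudin (1983). The form (3) creates a difficulty. A modification of $h_i$ can be seen by any call whose $i$-th coordinate is close to that of the solution, however distant its other coordinates are. We must therefore separate the solution from a call in *every* coordinate, while committing the status of as few arcs as possible.

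### 3.1 The hard instances

Write $\|\cdot\|$ for the maximum norm. For $e=(j,i)$, define $a_e$ by $a_e\cdot x=x_j-x_i$. Let $d_e$ be the indicator vector of the component of $T-e$ that contains $j$. Then $a_e\cdot\mathbf 1=0$, and $a_e\cdot d_{e'}$ equals 1 if $e=e'$ and 0 otherwise. Put $H=I+\varepsilon\sum_ea_ea_e^{\mathsf T}$, so that $\|Hv\|\le n\|v\|$.

Fix a smooth function $\psi$ with $\psi(s)=s$ for $|s|\le1/2$ and $\psi(s)=0$ for $|s|\ge1$. Let $K\ge1$ bound $|\psi|$, $|\psi'|$ and $|\psi''|$. Given $0<\eta<1$, put

$$\Lambda=\left\lceil\frac{32Kn^3}{\varepsilon\eta}\right\rceil,\qquad \Lambda_t=\Lambda t^2,\qquad r_0=\tfrac18,\qquad \delta_t=\frac{r_{t-1}}{\Lambda_t^2},\qquad r_t=\frac{\delta_t}{\Lambda_t}.$$

We construct objectives $f_t$, points $z^t$ and vectors $g^t$. Initially $z^0=\frac12\mathbf 1$ and $g^0=0$, and $f_0$ is (3) with $h_i(s)=(s-\frac12)^2/2$.

Move $t$ has a *direction* $(v,p)\in\mathbb R^{2n}$ of one of three kinds:

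- a *shift* has direction $(\mathbf 1,0)$;
- *opening* arc $e$ has direction $(d_e,0)$;
- *closing* arc $e$ has direction $(0,a_e)$.

Openings and closings are called *decisions*, and each arc receives at most one decision. After the direction is chosen, draw $\theta_t$ uniformly from $\{1,\dots,\Lambda_t\}$ and set

$$z^t=z^{t-1}+\theta_t\delta_tv,\qquad g^t=g^{t-1}+\theta_t\delta_tp,\qquad b=\theta_t\delta_t(p-Hv),$$

$$(4)\qquad f_t(x)=f_{t-1}(x)+\sum_i b_i\,r_{t-1}\,\psi\!\left(\frac{x_i-z_i^{t-1}}{r_{t-1}}\right).$$

We have $\|z^t-z^{t-1}\|\le r_{t-1}/\Lambda_t$ and $\|b\|\le nr_{t-1}/\Lambda_t$. The total change in each $h_i''$ is at most $\sum_tKn/\Lambda_t\le\varepsilon$. Hence $f_t\in\mathcal F$, and an infinite sequence of moves converges to some $f_\infty\in\mathcal F$. The intervals $[z_i^t-r_t,z_i^t+r_t]$ are nested, and moves after time $t$ change $h_i$ only in this interval.

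If $\|x-z^t\|\le2r_t$, then $\|x-z^{t-1}\|\le r_{t-1}/2$, and there (4) adds $b$ to the gradient. By induction,

$$(5)\qquad \nabla f_t(x)=g^t+H(x-z^t)\qquad\text{whenever }\|x-z^t\|\le2r_t .$$

Equivalently, the univariate terms of $f_t$ satisfy

$$(6)\qquad h_i'(s)=\big(g^t-(H-I)z^t\big)_i+s-z_i^t\qquad\text{whenever }|s-z_i^t|\le2r_t .$$

A shift does not change the vector $g^t-(H-I)z^t$.

Finally, $z^t\in(0,1)^n$. The gap $a_e\cdot z^t$ is positive on opened arcs and zero on all others. The gradient $\nabla f_t(z^t)=g^t$ is a nonnegative combination of the vectors $a_e$ of the closed arcs. These are the optimality conditions, so $z^t$ solves (P) for $f_t$.

### 3.2 The effect of a move on a call

Every call minimizes $f+\varphi$ for some closed proper convex $\varphi$. Fix such a call. If its minimizers for $f$ and $\tilde f$ are $y$ and $\tilde y$, then monotonicity of $\partial\varphi$ gives

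$$(7)\qquad \big(\nabla f(y)-\nabla\tilde f(\tilde y)\big)\cdot(y-\tilde y)\le0 .$$

Let $y^t$ be the minimizer for $f_t$. Define the *near set* of the call by

$$A_t=\{i\in N:\ |y_i^t-z_i^t|\le2r_t\}.$$

**Proposition 2** If $i\notin A_{t-1}$, then $|y_i^t-z_i^{t-1}|>\frac32r_{t-1}$. Consequently $A_t\subseteq A_{t-1}$. If $A_t=\emptyset$, the call has the same answer for $f_t$ as for every later objective, including $f_\infty$.

**Proof:** The objectives are strongly convex with modulus $1/2$. By (7) and (4),

$$\|y^t-y^{t-1}\|_2\le2\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_2\le 2Kn^{3/2}r_{t-1}/\Lambda_t\le r_{t-1}/2 .$$

This proves the first assertion. For $i\notin A_{t-1}$ it follows that $|y_i^t-z_i^t|>r_{t-1}>2r_t$, which proves the second. If $A_t=\emptyset$, no later move changes any $h_i$ near $y_i^t$. So $y^t$ remains optimal, and the information returned with it is unchanged. ||

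The next proposition uses the coupling in (3). Once one node has left the near set, shifts remove all the others, and no arc has to be decided.

**Proposition 3** Fix the first $t-1$ moves, and suppose that $A=A_{t-1}$ is neither empty nor $N$. If move $t$ is a shift, then at most one value of $\theta_t$ gives $A_t=A$.

**Proof:** Suppose that two values do. Let $f,\tilde f$ be the resulting objectives, let $y,\tilde y$ be the minimizers of the call, and put $w=y-\tilde y$. By (7),

$$\varepsilon\sum_e(a_e\cdot w)^2+\sum_i\big(h_i'(y_i)-\tilde h_i'(\tilde y_i)\big)w_i\le0 .$$

For $i\notin A$, Proposition 2 places both $y_i$ and $\tilde y_i$ outside the interval modified by move $t$. Both derivatives are then those of the $i$-th univariate term of $f_{t-1}$. So the $i$-th summand is at least $(1-\varepsilon)w_i^2\ge\varepsilon w_i^2$.

For $i\in A$, equation (6) shows that the two derivatives differ by at most $4r_t$. Hence

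$$(8)\qquad \varepsilon\Big(\sum_e(a_e\cdot w)^2+\sum_{i\notin A}w_i^2\Big)\le4nr_t\|w\| .$$

Choose $i_0\notin A$. Since $T$ is connected, each coordinate of $w$ is $w_{i_0}$ plus a signed sum of at most $n-1$ gaps on distinct arcs. By the Cauchy–Schwarz inequality, the bracket in (8) is at least $\|w\|^2/n$. Thus $\|w\|\le4n^2r_t/\varepsilon$.

On the other hand, the two shifts differ by at least $\delta_t$ in each coordinate. For $i\in A$ this gives $|w_i|\ge\delta_t-4r_t=(\Lambda_t-4)r_t>4n^2r_t/\varepsilon$, a contradiction. ||

It remains to remove the first node. For a subproblem $(\mathrm S_k)$, define the linear space

$$W=\{(v,p):\ Bv=0,\ \ p+Gv=B^{\mathsf T}\lambda+C^{\mathsf T}\mu\ \text{ for some }\lambda,\mu\}.$$

Put $\sigma=1/(8n^2)$. The subproblem *covers* a direction if some point of $W$ is within $\sigma$ of it in the maximum norm. The subproblem is *centered at time $t$* if $A_t=N$ and, for every $i$, both $l_i'$ and $u_i'$ are more than $2r_t$ away from $z_i^t$.

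**Proposition 4** Every subproblem $(\mathrm S_k)$ has the following properties.

(a) There are at most $k$ arcs $e$ for which it covers both $(d_e,0)$ and $(0,a_e)$.

(b) If it is centered at time $t-1$ and does not cover the direction of move $t$, then at most one value of $\theta_t$ gives $A_t=N$.

**Proof:** (a) Consider the standard skew form $\omega((v,p),(v',p'))=p\cdot v'-p'\cdot v$. Since $G$ is symmetric, its value on two points of $W$ is $\mu\cdot Cv'-\mu'\cdot Cv$. Hence the matrix of values of $\omega$ on any finite list of points of $W$ has rank at most $2k$.

Let $J$ be the set of arcs with both directions covered. On these $2|J|$ directions, the matrix of $\omega$ is the orthogonal matrix

$$\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$

Replace each direction by a point of $W$ within $\sigma$ of it. Each direction has 1-norm at most $n$, so each entry changes by at most $2n\sigma+2n\sigma^2\le4n\sigma$. The change has spectral norm at most $8n|J|\sigma<1$. The new matrix is therefore nonsingular, and $2|J|\le2k$.

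(b) Suppose that two values $\theta\ne\tilde\theta$ give $A_t=N$, with objectives $f,\tilde f$ and minimizers $y,\tilde y$. Both minimizers are within $r_{t-1}/2$ of $z^{t-1}$, so no bound is active at either. Subtracting their optimality conditions gives

$$\big(y-\tilde y,\ \nabla f(y)-\nabla\tilde f(\tilde y)\big)\in W .$$

By (5), this vector is within $4nr_t$ of $(\theta-\tilde\theta)\delta_t(v,p)$. Dividing by $(\theta-\tilde\theta)\delta_t$ gives a point of $W$ within $4n/\Lambda_t\le\sigma$ of $(v,p)$. So the direction is covered, a contradiction. ||

### 3.3 The lower bound

Let $\xi_{k+1},\dots,\xi_{n-1}$ be independent 0–1 variables with $\Pr(\xi_m=1)=(m-k)/(2m)$, and put $Z=1+\sum_m\xi_m$.

**Proposition 5** Consider any randomized procedure for $\mathcal F$ that uses probes and subproblems $(\mathrm S_k)$, and let $0<\eta<1$. There are a finitely supported distribution on $\mathcal F$ and a number $\rho>0$ such that, for every $q$,

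$$(9)\qquad \Pr\big(\text{at most }q\text{ subproblems are used and }\|\hat x-z\|\le\rho\big)\le\Pr(Z\le q)+2\eta .$$

Here $\hat x$ is the output and $z$ is the solution of (P). If the procedure always makes at most $R$ probes, then the distribution and $\rho$ depend only on $T,\varepsilon,\eta,R$, and

$$\log\frac1\rho=O\!\left(n^2(R+1)\log\frac{n(R+1)}{\varepsilon\eta}\right).$$

**Proof:** We arrange the moves in stages $m=n-1,n-2,\dots,0$. Stage $m$ begins with $m$ undecided arcs and makes a *block* of $L_m\ge1$ shifts. If $m\ge1$, it then picks an undecided arc uniformly and opens or closes it according to a fair coin. The constants $L_m$ are chosen below. The random instance is $f_\tau$, where $\tau$ is the total number of moves, and $\rho=2r_\tau$.

*The current call.* Draw the procedure's random choices in advance, and regard its output as a final probe at $\hat x$. At each time $t$, consider its run on $f_t$. The *current call* is the first call of this run whose near set is nonempty. If there is none, the procedure is *beaten*.

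By Proposition 2, the calls before the current one keep their answers. Hence the calls up to and including the current one begin the run on every later objective. A beaten procedure stays beaten, and its output on $f_\tau$ is more than $\rho$ away from $z^\tau$.

Let $\chi_t$ count the subproblems with $A_t\ne N$ among the calls up to and including the current one. If the procedure is beaten, count over the whole run. By Proposition 2, $\chi_t$ is nondecreasing.

*Bad moves.* Move $t$ is *bad* if one of the following holds for the call that is current at time $t-1$.

(B1) The move is a shift, and it puts some $z_i^t$ within $2r_t$ of $l_i'$ or $u_i'$. For a probe, we select one fixed variable and treat its prescribed value as the only bound.

(B2) The move is a shift, and $A_t=A_{t-1}\ne N$.

(B3) The move is a decision, the call is a subproblem centered at time $t-1$ that does not cover the direction, and $A_t=N$.

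This call is determined before $\theta_t$ is drawn. Since $\delta_t>4r_t$, each bound causes (B1) for at most one value of $\theta_t$. By Propositions 3 and 4(b), move $t$ is bad with probability at most $(2n+1)/\Lambda_t$. Summing over $t$, the probability that any move is bad is at most $\eta$.

*The block lengths.* A block is *complete* if at least one of the following holds at its end:

(i) the procedure is beaten;

(ii) $\chi$ has increased during the block;

(iii) the current call is a centered subproblem.

Consider an incomplete block of length $L$ with no bad move. No shift in it can start with a current call that is a subproblem with near set $N$. Indeed, since $\chi$ does not increase, that call would keep the near set $N$ and stay current. As (B1) fails for the last shift, the call would end up centered.

Every shift therefore removes a node from the near set of the current call. This follows from the failure of (B2) when the near set is not $N$, and from the failure of (B1) when the call is a probe with near set $N$. So at least $L/n$ different calls are current during the block. All except possibly the first are probes, because a newly current subproblem with near set other than $N$ would increase $\chi$.

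If the procedure makes at most $R$ probes besides its output, then $L\le n(R+2)$. In this case take $L_m=n(R+2)+1$, so that every block without a bad move is complete. Then $\tau=O(n^2(R+1))$, and $\log(1/r_\tau)\le\log8+3\tau\log(\Lambda\tau^2)$ gives the stated bound on $\rho$.

In the general case, choose the lengths one at a time. Given the earlier lengths, imagine that block $m$ continues forever. If it had no bad move and were incomplete at arbitrarily large lengths, the run on $f_\infty\in\mathcal F$ would contain infinitely many calls. This is impossible. By bounded convergence, the probability that the first $L$ shifts have no bad move and form an incomplete block tends to zero. Choose $L_m$ so that this probability is at most $\eta/n$.

In either case, with probability at least $1-2\eta$, no move is bad and every block is complete.

*Counting subproblems.* For $m\ge1$, put $\zeta_m=0$ if the current call at the end of block $m$ is a centered subproblem that covers the direction of the ensuing decision. Otherwise put $\zeta_m=1$.

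By Proposition 4(a), any subproblem leaves at least $\max(m-k,0)$ of the $2m$ possible directions uncovered. Given the history before the decision, $\zeta_m=1$ thus has probability at least $\max(m-k,0)/(2m)$. Hence $1+\sum_m\zeta_m$ stochastically dominates $Z$.

Suppose that no move is bad, every block is complete, and the procedure is never beaten. If $\zeta_m=1$, then $\chi$ increases in stage $m$: either (ii) holds, or (iii) holds and the failure of (B3) gives $A_t\ne N$ after the decision. The last block either increases $\chi$ or ends at a centered subproblem, which $\chi$ does not count. So the run on $f_\tau$ contains at least $1+\sum_m\zeta_m$ subproblems. This proves (9). ||

The lower bounds in (A)–(C) follow. Since $\Pr(Z=n-k)>0$, taking $q=n-k-1$ and $\eta$ small shows that an exact procedure sometimes uses at least $n-k$ subproblems.

For $k=0$, the variable $Z-1$ is binomial with parameters $n-1$ and $1/2$. Letting $\eta\to0$ in (9) bounds the success probability as in (C). For a procedure that is always exact, summing the complementary probabilities over $q=0,\dots,n-1$ gives an expected count of at least $(n+1)/2-2n\eta$. This yields the lower bound in (B).

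### 3.4 A procedure that attains the bounds

Now let $f$ be any differentiable, strictly convex function. Let $X$ be the feasible polytope of (P), let $z$ be the solution, and put $g=\nabla f(z)$. We use gradient evaluations to certify the status of one arc after each unsuccessful subproblem. The use of the face of $X$ exposed by the optimal gradient follows Burke and Moré (1994).

Let $\Omega=\prod_i[l_i-1,u_i+1]$. Choose finite sets $V_1\subset V_2\subset\cdots\subset\Omega$ with dense union, where $V_1$ contains the vertices of $\Omega$. Evaluations on $V_\nu$ determine the set

$$\Gamma_\nu=\Big\{(x,p):\ x\in\operatorname*{argmin}_{x'\in X}\,p\cdot x',\quad (\nabla f(w)-p)\cdot(w-x)\ge0\ \text{ for all }w\in V_\nu\Big\}.$$

These sets are closed and nested, and they contain $(z,g)$. They are bounded, because a vertex $w$ of $\Omega$ chosen according to the signs of $p$ gives $\|p\|_1\le p\cdot(w-x)\le\nabla f(w)\cdot(w-x)$.

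Suppose that $(x,p)$ lies in all of them. Since $\nabla f$ is continuous, the defining inequality holds for every $w\in\Omega$. Letting $w$ approach $x$ from each direction gives $p=\nabla f(x)$, and then $x=z$. By compactness, $\Gamma_\nu$ shrinks to the point $(z,g)$.

Table I states the procedure. An arc $e$ is *tight* at $x$ if $a_e\cdot x=0$, and *slack* if $a_e\cdot x>0$.

> **Certified Reduction Procedure**
>
> Step 1: Fix a set $E_0$ of $k$ arcs, and choose $M\subseteq E\setminus E_0$.
>
> Step 2: [Optimality] Impose (2), the constraints (1) on $E_0$, and equality on the arcs of $M$. If this system is infeasible, go to Step 3. Otherwise minimize $f$ over it. If the minimizer $y$ lies in $X$ and minimizes $\nabla f(y)\cdot x$ over $X$, output $y$ and STOP.
>
> Step 3: [Correction] Increase $\nu$ until some arc $e\notin E_0$ either belongs to $M$ and is slack throughout $\Gamma_\nu$, or lies outside $M$ and is tight throughout $\Gamma_\nu$. Reverse the membership of $e$ in $M$, and go to Step 2.
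>
> Table I

**Proposition 6** Let $M_0$ be the initial set $M$, and let $M^*$ be the set of arcs outside $E_0$ that are tight at $z$. The procedure outputs $z$ after finitely many gradient evaluations and at most $1+|M_0\triangle M^*|$ subproblems.

**Proof:** Step 2 stops exactly when $y=z$. Since $(z,g)\in\Gamma_\nu$, each correction removes an arc from $M\triangle M^*$. It remains to show that Step 3 always finds an arc.

If some arc of $M$ is slack at $z$, it is slack throughout $\Gamma_\nu$ for large $\nu$.

Otherwise $z$ is feasible in Step 2. Then $y$ exists and differs from $z$, so $f(y)<f(z)$ and $g\cdot(y-z)<0$. Let $F$ be the face of $X$ on which $g\cdot x$ is least. It contains $z$.

We claim that some arc violated by $y$ is tight throughout $F$. If not, averaging gives a point $w\in F$ at which all arcs violated by $y$ are slack. For small $s>0$, the point $w+s(y-w)$ then lies in $X$. Since $g\cdot(y-w)=g\cdot(y-z)<0$, this contradicts $w\in F$.

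The arc in the claim is violated by $y$, so it lies outside $M\cup E_0$. Since $X$ has finitely many vertices, all minimizers of $p\cdot x$ over $X$ lie in $F$ when $p$ is close to $g$. Hence this arc is tight throughout $\Gamma_\nu$ for large $\nu$. ||

With $M_0=\emptyset$, the procedure only merges variables, and it uses at most $n-k$ subproblems. This completes (A).

For $k=0$, choose $M_0$ uniformly at random. Then $1+|M_0\triangle M^*|$ has the distribution of $Z$ on every instance, which completes (B). Stopping before the $(q+1)$-st subproblem completes (C).

## 4. Concluding Remarks

The coupling in (3) cannot be removed. If $f$ is separable, each level set of $z$ takes the value that minimizes its pooled cost within its bounds. A probe finds this value for any proper subset of $N$, and one subproblem finds it for $N$. This leaves finitely many candidates to evaluate. Thus, for $k=0$, an arbitrarily weak coupling raises the deterministic count from at most 1 to $n$.

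Our results have three restrictions. First, every call keeps the whole objective, as Tang's subproblems do. Procedures that delete terms of $f$ are not covered. Second, the lower bounds concern exact or very accurate solutions. Some restriction of this kind is necessary, since projected gradient steps converge linearly on $\mathcal F$ and use only probes. Third, Table I minimizes the number of subproblems, but we claim no useful bound on its evaluations. For lot sizing, Tang's procedure attains the bound $n$ with no probes at all.

It remains open to find the exact randomized complexity for $0<k<n-1$. Propositions 5 and 6 place the expected count between $1+\sum_{m=k+1}^{n-1}(m-k)/(2m)$ and $(n-k+1)/2$.

## References

Baligács, J., Y. Disser, and N. Mosis, (2026), "Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time," arXiv:2612.37748.

Burke, J. V., and J. J. Moré, (1994), "Exposing Constraints," *SIAM Journal on Optimization*, 4, pp. 573-595.

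Dadush, D., L. A. Végh, and G. Zambelli, (2026), "On Finding Exact Solutions of Linear Programs in the Oracle Model," arXiv:2606.11820. Preliminary version in SODA 2022.

Geoffrion, A., (1967), "Reducing Concave Programs with Some Linear Constraints," *SIAM J. Appl. Math.*, 15, pp. 653-664.

Granot, F., and A. F. Veinott, Jr., (1985), "Substitutes, Complements and Ripples in Network Flows," *Mathematics of Operations Research*, 10, pp. 471-497.

Nemirovski, A. S., and D. B. Yudin, (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Schurr, I., and T. Szabó, (2004), "Finding the Sink Takes Some Time: An Almost Quadratic Lower Bound for Finding the Sink of Unique Sink Oriented Cubes," *Discrete & Computational Geometry*, 31, pp. 627-642.

Tang, C. S., (1988), "Reducing Convex Programs with Tree Constraints," Working Paper No. 359, Western Management Science Institute, UCLA.

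Tang, C. S., (1990), "Reducing Separable Convex Programs with Tree Constraints," *Management Science*, 36, pp. 1407-1412.

Theil, H., and C. van de Panne, (1960), "Quadratic Programming as an Extension of Classical Quadratic Maximization," *Management Science*, 7, pp. 1-20.

Veinott, A. F., Jr., (1964), "Production Planning with Convex Costs: A Parametric Study," *Management Science*, 10, pp. 441-460.

Weber, S., and J. Widmer, (2022), "Realizability Makes a Difference: A Complexity Gap for Sink-Finding in USOs," arXiv:2207.05985.
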